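# The Price of Representation Distance in Visual Reinforcement Learning: When Errors Compound and When They Need Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual distractor moves an agent's representation by some distance $\varrho$, and many algorithms try to make this distance small. Lyu et al. (2024) bound the resulting loss by $O(\varrho)$ per step, but they hold the trajectory fixed. Once the wrong actions are allowed to change the trajectory, the known guarantee over horizon $T$ is $O(\varrho T)$ per step, even for nonexpansive dynamics. We determine how much of this compounding is unavoidable. The optimal worst-case loss per step is $\Theta(\varrho T)$ for general reparameterizable dynamics and $\Theta(\varrho\sqrt T)$ for additive noise. Our main theorem shows that compounding disappears in continuous control with Gaussian noise, however weak and of whatever rank. There, an agent with memory loses $O(\varrho\log(1/\varrho))$ against every distractor, uniformly in the control frequency and with no smoothness assumption on the policy. In the same setting, every memoryless policy can lose almost the whole return, however small $\varrho$ is.

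## 1. Introduction

Visual reinforcement learning (RL) agents are usually trained on clean images and deployed among distractors, such as new colors or moving backgrounds. Data augmentation, consistency losses and pre-trained encoders all aim to keep the representation of a distracted image within a small distance $\varrho$ of the clean one (Hansen & Wang, 2021; Hansen et al., 2021; Yuan et al., 2022).

Lyu et al. (2024) support this practice with a bound in which shifts of the dynamics compound over time, while $\varrho$ is paid only once per step. Their Theorems 1 and 2, however, compare clean and distracted actions along the same sequence of states. In deployment, a wrong action also changes the later states. The available closed-loop guarantees pay an extra factor of the horizon $T$ for this (Bozkurt et al., 2026). For a physical task sampled at time step $h$, that factor is of order $1/h$, so the guarantee becomes vacuous as the controller runs faster.

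We ask what a small representation distance is actually worth. If an encoder achieves distance $\varrho$ and the rest of the agent is designed as well as possible, how much return can a distractor still take away?

The table summarizes our answer. It gives the worst-case loss per step for undiscounted 1-Lipschitz rewards and 1-Lipschitz dynamics. The theorems cover general constants and discount factors.

| Dynamics | Best memoryless policy | Best agent |
|---|---|---|
| Reparameterizable | $\Theta(\varrho T)$ | $\Theta(\varrho T)$ |
| Additive noise of any law | $\Theta(\varrho T)$ | $\Theta(\varrho\sqrt T)$ |
| Time-discretized diffusion | $\Omega(\varrho\sqrt T)$ | between $\varrho$ and $\tilde O(\varrho\sqrt\kappa)$ |

Here $\kappa$ is an effective dimension of the noise. It equals the rank when the noise is isotropic on its range. The last row is the main result: the non-compounding behavior that Lyu et al. describe can be achieved in closed loop, up to a logarithm. It cannot in general be achieved by policies of the form $\pi(\phi(s))$.

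Our method turns reparameterization into a tool for control. The agent runs a simulated copy of the clean environment, acts on that copy, and chooses the noise that drives it. For diffusions, it draws two candidates for each block of noise and keeps the one a critic prefers. We prove that the gain from this choice outweighs the damage done by any distractor, up to an exponentially small remainder.

## 2. Related Work

**Generalization in visual RL.** Wang et al. (2019) introduced reparameterizable RL, and Lyu et al. (2024) added an encoder and distractors. Their bounds involve the Lipschitz constant of the policy, which is often infinite for optimal policies. Ours involve only the constants of the environment. As in Gelada et al. (2019), we impose smoothness in the representation space.

**Control with perturbed observations.** Our testing environment is a state-adversarial MDP (Zhang et al., 2020). The closest upper bound is that of Bozkurt et al. (2026) for certainty-equivalent policies. It is of order $\varrho\sum_t\mathrm{Lip}(V_t)$, where $V_t$ is the optimal value function. We show that this order is optimal in general and can be beaten under additive noise. Policy smoothing (Kumar et al., 2022) gives certificates in terms of the total $\ell_2$ size of the perturbations, which grows with the horizon. Memory is known to help empirically (Zhang et al., 2021) and in a finite example (Kaplowitz et al., 2026). Ledyaev and Sontag (1999) give a qualitative obstruction to robust memoryless stabilization.

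**Origins of the techniques.** Control with a simulated guide is due to Krasovskii and Subbotin (1988); see Averboukh (2016) for stochastic guides. Penalizing a value function by a distance follows Clarke et al. (1997). Steering a process while keeping its law Gaussian is the idea behind Kyle's (1985) insider and the fixed-point walk of Liu et al. (2022). We also use a Gaussian Bernstein inequality, which Eskenazis and Ivanisvili (2020) derive from an argument of Maurey and Pisier. To our knowledge, the rates in Theorems 1 and 2, the selection argument in Lemma 3 and the lower bounds in Section 6 are new.

## 3. Preliminaries

**Visual RL setting.** An encoder $\phi$ maps the image $s_t$ to $x_t=\phi(s_t)\in\mathbb R^d$. A constant encoder has representation distance zero, so the distance is meaningful only if the representation retains the task. We therefore take $x_t$ to be a Markov state. The training environment is
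$$x_0=\mathcal I(\xi_{-1}),\qquad x_{t+1}=\mathcal T(x_t,a_t,\xi_t),$$
where $\xi_0,\xi_1,\dots$ are i.i.d. and independent of $\xi_{-1}$. The return is $\sum_{t=0}^T\gamma^t r(x_t,a_t)$, with $\gamma\in(0,1]$ and $|r|\le r_{\max}$. The action set is a compact metric space, and $\mathcal T$ and $r$ are continuous in $(x,a)$.

During testing, a distractor $f$ alters the image and the agent sees only $\hat x_t=\phi(f(s_t))$. An *agent* is any randomized rule that chooses $a_t$ from its past. It knows the training environment but not $f$. It is *memoryless* if it draws $a_t$ from a distribution that depends only on $t$ and $\hat x_t$.

**Clean optimum.** Set $V_{T+1}=0$ and
$$Q_t(x,a)=\gamma^tr(x,a)+\mathbb E\,V_{t+1}(\mathcal T(x,a,\xi)),\qquad V_t(x)=\max_aQ_t(x,a).$$
Let $\pi_t(x)$ be a maximizer, and let $J^*=\mathbb E\,V_0(\mathcal I(\xi_{-1}))$. All maximizers in this paper are chosen measurably.

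**Generalization gap.** An agent that ignores its input has equal training and testing returns, so we measure the loss from the clean optimum:
$$\mathrm{gap}=J^*-\inf\,\mathbb E[\text{testing return}].$$
The infimum is over the testing environments of Assumption 2 below. When only observations are perturbed, the agent's training and testing returns both lie in $[J^*-\mathrm{gap},J^*]$. Our upper bounds then also bound their difference. Norms are Euclidean throughout.

## 4. Guided Reparameterizable Visual RL

We say that the noise is *additive* if $\mathcal T(x,a,\xi)=g(x,a)+\xi$. In this case our agents keep a simulated state $y_t$, called the *guide*.

> **Algorithm 1: Acting through a guide**
>
> Set $y_0=\hat x_0$. For $t=0,\dots,T$:
> 1. Play $a_t=\pi_t(y_t)$ and observe $\hat x_{t+1}$.
> 2. Compute the measured noise $\hat\xi_t=\hat x_{t+1}-g(\hat x_t,a_t)$.
> 3. Choose a synthetic noise $\tilde\xi_t$ and set $y_{t+1}=g(y_t,a_t)+\tilde\xi_t$.

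The choice $\tilde\xi_t=\hat\xi_t$ gives $y_t=\hat x_t$, which is the usual agent. Its guide stays near the true state, but the distractor can bias every increment. Drawing $\tilde\xi_t$ independently removes the bias, but the guide then drifts away from the true state. A good rule must preserve the guide's value and keep the guide close. Section 5 gives two such rules.

## 5. Theoretical Analysis of the Closed-Loop Gap

We begin with two standing assumptions.

**Assumption 1.** For all $a$ and $\xi$, the map $\mathcal T(\cdot,a,\xi)$ is $L$-Lipschitz and $r(\cdot,a)$ is $L_r$-Lipschitz, where $L,L_r>0$.

**Assumption 2.** In the testing environment, for known $\varrho>0$ and $\zeta,\epsilon\ge0$,
$$\|\hat x_t-x_t\|\le\varrho,\qquad x_{t+1}=\mathcal T(x_t,a_t,\xi_t)+\zeta_t\ \text{ with }\|\zeta_t\|\le\zeta,\qquad \|x_0-\mathcal I(\xi_{-1})\|\le\epsilon.$$
The perturbations may depend on everything drawn so far, including the agent's past random choices. Each new $\xi_t$, and each new random draw of the agent, is independent of the past.

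Let $c_t=L_r\sum_{j=t}^T\gamma^jL^{j-t}$, so that $c_t=\gamma^tL_r+Lc_{t+1}$ for $t\le T$, and $c_t=0$ for $t>T$. Define
$$\Gamma_1=L_r\sum_{t=0}^T\gamma^t\sum_{j=0}^tL^j=\sum_{t=0}^Tc_t,\qquad \Gamma_2=L_r\sum_{t=0}^T\gamma^t\Big(\sum_{j=0}^tL^{2j}\Big)^{1/2},\qquad \mathrm{Shift}=\epsilon c_0+\zeta\sum_{t=1}^Tc_t.$$
For $L=\gamma=1$, we have $\Gamma_1\asymp L_rT^2$ and $\Gamma_2\asymp L_rT^{3/2}$. The following baseline is known in essence (Bozkurt et al., 2026).

**Lemma 1 (Baseline).** *The functions $V_t$ and $Q_t(\cdot,a)$ are $c_t$-Lipschitz. The memoryless agent $a_t=\pi_t(\hat x_t)$ has $\mathrm{gap}\le\mathrm{Shift}+2\varrho\Gamma_1$.*

*Proof.* The first claim follows by backward induction. It gives $Q_t(x_t,a_t)\ge V_t(\hat x_t)-c_t\varrho\ge V_t(x_t)-2c_t\varrho$. Hence
$$\mathbb E[\gamma^tr(x_t,a_t)+V_{t+1}(x_{t+1})]\ge\mathbb E\,V_t(x_t)-2c_t\varrho-c_{t+1}\zeta.$$
Sum over $t$ and use $\mathbb E\,V_0(x_0)\ge J^*-\epsilon c_0$. ∎

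### 5.1 Additive noise

With additive noise, adversarial representation errors can be made to add up as independent errors would. Let $\delta>0$ be a known bound on $\|\hat\xi_t-\xi_t\|$. One can always take $\delta=(1+L)\varrho+\zeta$. Define
$$R_0=0,\qquad R_{t+1}^2=L^2R_t^2+4\varrho\delta,\qquad \psi_t(z)=\sqrt{R_t^2+\|z\|^2}.$$
The *optimistic rule* chooses $\tilde\xi_t$ within distance $\delta$ of $\hat\xi_t$ so as to maximize
$$V_{t+1}(y_{t+1})-c_{t+1}\psi_{t+1}(y_{t+1}-\hat x_{t+1}).$$

**Theorem 1 (Square-root compounding).** *Suppose the noise is additive, with any law. Under the optimistic rule,*
$$\mathrm{gap}\le\mathrm{Shift}+L_r\sum_{t=0}^T\gamma^t\Big(2\varrho L^t+4\Big(\varrho\delta\sum_{j<t}L^{2j}\Big)^{1/2}\Big).$$
*In particular, if $\zeta=\epsilon=0$ and $\delta=(1+L)\varrho$, then $\mathrm{gap}\le8\varrho\Gamma_2$.*

*Proof.* Let $\Delta_t=y_t-x_t$ and $\Phi_t=V_t(y_t)-c_t\psi_t(\Delta_t)$. The true noise $\xi_t$ is a feasible choice. It would lead to $y^\circ=g(y_t,a_t)+\xi_t$, and $\|y_{t+1}-y^\circ\|\le2\delta$.

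The gradient of $\psi_{t+1}$ is $1/R_{t+1}$-Lipschitz. Therefore the function $y\mapsto\psi_{t+1}(y-x_{t+1})-\psi_{t+1}(y-\hat x_{t+1})$ is $\varrho/R_{t+1}$-Lipschitz. The optimality of $y_{t+1}$ now gives
$$\Phi_{t+1}\ge V_{t+1}(y^\circ)-c_{t+1}\Big[\psi_{t+1}(y^\circ-x_{t+1})+\frac{2\varrho\delta}{R_{t+1}}\Big].$$
The noise cancels in $y^\circ-x_{t+1}$, so this vector has norm at most $L\|\Delta_t\|+\zeta$. By the triangle inequality and the definition of $R_{t+1}$,
$$\psi_{t+1}(y^\circ-x_{t+1})\le L\psi_t(\Delta_t)+\zeta+(R_{t+1}-LR_t),\qquad \frac{2\varrho\delta}{R_{t+1}}=\frac{R_{t+1}^2-L^2R_t^2}{2R_{t+1}}\le R_{t+1}-LR_t.$$

We also have $r(x_t,a_t)\ge r(y_t,a_t)-L_r\psi_t(\Delta_t)$. Given the past, $\gamma^tr(y_t,a_t)+V_{t+1}(y^\circ)$ has mean $V_t(y_t)$. Combining these facts,
$$\mathbb E[\gamma^tr(x_t,a_t)+\Phi_{t+1}]\ge\mathbb E\,\Phi_t-c_{t+1}\big[\zeta+2(R_{t+1}-LR_t)\big].$$
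Sum over $t$, using $\Phi_{T+1}=0$, $\mathbb E\,\Phi_0\ge J^*-c_0(2\varrho+\epsilon)$, and
$$\sum_{t=0}^Tc_{t+1}(R_{t+1}-LR_t)=L_r\sum_{t=0}^T\gamma^tR_t,\qquad R_t^2=4\varrho\delta\sum_{j<t}L^{2j}.$$
This proves the first bound.

For the second, $1+L\le\frac32+\frac12L^2$ implies $(1+L)\sum_{j<t}L^{2j}\le2\sum_{j\le t}L^{2j}$, and $2+4\sqrt2<8$. ∎

### 5.2 Continuous control

We next consider dynamics whose dependence on the state is close to the identity, as happens when a physical system is sampled at a small time step.

**Assumption 3.** $\mathcal T(x,a,\xi)=x+b(x,a)+\xi$, where $b(\cdot,a)$ is $\ell$-Lipschitz with $0<\ell\le\frac12$, and $\xi\sim\mathcal N(0,\Sigma)$. The covariance $\Sigma\ne0$ may be singular.

Let $\mathcal E$ be the range of $\Sigma$, and $P$ the orthogonal projection onto $\mathcal E$. Let $\sigma^2$ be the smallest nonzero eigenvalue of $\Sigma$, and set $\kappa=\operatorname{tr}\Sigma/\sigma^2$. Scaling $\Sigma$ does not change $\kappa$.

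Below, $G,G_1,G_2$ are standard Gaussian vectors in $\mathcal E$. We call $D:\mathcal E\to\mathbb R$ *$M$-smooth* if $D(u)=\mathbb E\,F(u+G)$ for some measurable $F$ with $|F|\le M$. For a parameter $\Lambda\ge1$, put
$$\eta=\frac1{100\Lambda},\qquad \operatorname{osc}D(u)=\sup_{\|e\|\le\eta}|D(u+e)-D(u)|.$$
The first lemma says that a smooth function oscillates little compared with its own average size, in any dimension.

**Lemma 2 (Relative oscillation).** *Let $D$ be $M$-smooth, and let $X$ be Gaussian with any mean and covariance $\lambda I$, where $\frac12\le\lambda\le1$. Then*
$$\mathbb E\operatorname{osc}D(X)\le\tfrac14\,\mathbb E|D(X)|+Me^{-\Lambda}.$$

*Proof.* The function $u\mapsto D(\mathbb EX+\sqrt\lambda\,u)$ is again $M$-smooth, because $\lambda\le1$. We may therefore assume that $X$ is standard and $M=1$, provided we take oscillations at radius $\sqrt2\eta$ in this proof.

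Every real polynomial $p$ of degree at most $q$, in any dimension, satisfies
$$\mathbb E\|\nabla p(X)\|\le\sqrt{\pi/2}\;q\;\mathbb E|p(X)|$$
(Eskenazis & Ivanisvili, 2020, Theorem 9 with $\Phi(t)=t$). The same inequality holds for vector-valued $p$, with the Hilbert–Schmidt norm on $\nabla p$. To see this, apply it to $\langle p,Y\rangle$ for an independent standard Gaussian $Y$. Then use $\mathbb E_Y|\langle p,Y\rangle|=\sqrt{2/\pi}\,\|p\|$ and the bound $\mathbb E\|AY\|\ge\sqrt{2/\pi}\,\|A\|_{\rm HS}$, valid for any matrix $A$.

Iterating the inequality and applying Taylor's formula gives
$$\mathbb E\operatorname{osc}p(X)\le\sum_{j\ge1}\frac{(\sqrt2\eta)^j}{j!}\,\mathbb E\|\nabla^jp(X)\|_{\rm HS}\le(e^{2q\eta}-1)\,\mathbb E|p(X)|.\tag{1}$$

Let $D=\sum_jD_j$ be the Hermite expansion of $D$, where $D_j$ has degree $j$. The function $D$ is the image of $F(\sqrt2\,\cdot)$ under the Gaussian noise operator with correlation $1/\sqrt2$. Hence $\mathbb E|D_j(X)|\le2^{-j/2}$. By (1), the series almost surely converges uniformly on the ball of radius $\sqrt2\eta$ around $X$. Its sum equals $D$ on that ball, since the two are continuous and agree almost everywhere.

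Take $q=\lceil8\Lambda\rceil\le9\Lambda$, so that $e^{2q\eta}-1\le\frac14$. Apply (1) to $\sum_{j\le q}D_j$ and to each remaining term:
$$\mathbb E\operatorname{osc}D\le\tfrac14\Big(\mathbb E|D|+\sum_{j>q}2^{-j/2}\Big)+\sum_{j>q}(e^{2j\eta}-1)2^{-j/2}\le\tfrac14\mathbb E|D|+\sum_{j>q}(3/4)^j.$$
The last sum is $3(3/4)^q\le e^{-\Lambda}$. ∎

Now fix $v\ge1$ and $\theta=v/(v+1)$. The *ideal sampler* holds a buffer $u\in\mathcal E$, receives a noise block $\Xi\sim\mathcal N(0,vI)$, and sets
$$X=u+\Xi,\qquad z\sim\mathcal N(\theta X,\theta I),\qquad u'=X-z.\tag{2}$$
If $u\sim\mathcal N(0,I)$, then $z$ is drawn from the conditional law of $\Xi$ given $X$, so $(z,u')$ has the law of $(\Xi,u)$. Repeating (2) therefore produces i.i.d. $\mathcal N(0,vI)$ outputs. Their partial sums differ from those of the inputs only by the change in the buffer.

The agent cannot run (2), because it sees $X$ with an adversarial error. The next lemma shows that a second candidate compensates for this.

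**Lemma 3 (Two candidates suffice).** *Let $\Psi$ be measurable, with $\Psi(z,\cdot)$ $M$-smooth for every $z$. Fix $u$ and let $X=u+\Xi$. Let $\hat X=X+e$, where $\|e\|\le\eta$ and $e$ may depend on $X$ in any way. Draw $z^{(i)}=\theta\hat X+\sqrt\theta\,G_i$ for $i=1,2$, with $G_1,G_2$ independent of each other and of $(X,e)$. Let $z^*$ be the candidate with the larger value of $\Psi(z^{(i)},\hat X-z^{(i)})$. Then*
$$\mathbb E\,\Psi(z^*,X-z^*)\ge\mathbb E\,\Psi(z,X-z)-9Me^{-\Lambda},$$
*where $z$ is drawn from (2).*

*Proof.* For a pair of candidates, write $\Psi_i=\Psi(z^{(i)},X-z^{(i)})$ and $D(X)=\Psi_1-\Psi_2$. With the pair fixed, $D$ is a $2M$-smooth function of $X$. Put $\omega=\operatorname{osc}D(X)$. If the worse candidate is selected, then $D(X)D(\hat X)\le0$, and so $|D(X)|\le\omega$. In all cases,
$$\Psi(z^*,X-z^*)\ge\max(\Psi_1,\Psi_2)-\omega.$$

Condition on $(X,e)$. Let $\mathbb E_0$ denote expectation when the candidates are instead drawn independently from the ideal law $\mathcal N(\theta X,\theta I)$. Define
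$$\bar\Psi=\mathbb E_0\Psi_1,\qquad Y=\max(\Psi_1,\Psi_2)-\omega-\bar\Psi.$$
We have $\max(\Psi_1,\Psi_2)=\frac12(\Psi_1+\Psi_2+|D|)$, and Jensen's inequality gives $\mathbb E_0|\Psi_i-\bar\Psi|\le\mathbb E_0|D|$. Hence
$$\mathbb E_0Y=\tfrac12\mathbb E_0|D|-\mathbb E_0\omega,\qquad \mathbb E_0|Y|\le2\,\mathbb E_0|D|+\mathbb E_0\omega,\qquad |Y|\le6M.$$

The actual law of the pair has density $\mathcal L=\exp(sZ-s^2/2)$ relative to the ideal law. Here $s=\sqrt{2\theta}\,\|e\|\le\sqrt2\eta$, and $Z$ is standard normal under $\mathbb E_0$. The event $|\mathcal L-1|>0.1$ forces $|Z|>6\Lambda$. By Cauchy–Schwarz,
$$\mathbb E_0(|\mathcal L-1|-0.1)_+\le(e^{s^2}-1)^{1/2}\,(2e^{-18\Lambda^2})^{1/2}\le e^{-\Lambda}.$$
Consequently,
$$\mathbb E[\Psi(z^*,X-z^*)\mid X,e]-\bar\Psi\ \ge\ \mathbb E_0[\mathcal LY]\ \ge\ 0.3\,\mathbb E_0|D|-1.1\,\mathbb E_0\omega-6Me^{-\Lambda}.$$

The right side no longer involves $e$. Average it over $X$. Under the resulting ideal joint law, $X$ given the two candidates is Gaussian with precision $1/v+2\theta\in[1,2]$. Lemma 2, applied conditionally on the candidates, gives $\mathbb E\,\omega\le\frac14\mathbb E|D|+2Me^{-\Lambda}$ under that law. Since $1.1/4<0.3$ and $2.2+6<9$, the claim follows. ∎

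We can now define the agent. Set
$$H=\lfloor1/\ell\rfloor,\qquad\bar\varrho=\varrho+H\zeta,\qquad\Lambda=\log\Big(e+\frac{r_{\max}(T+1)\sigma^2}{L_r\bar\varrho^{\,3}}\Big),\qquad K=300\Lambda\bar\varrho,$$
$$n=\lceil K^2/\sigma^2\rceil,\qquad v=n\sigma^2/K^2,\qquad B=(K/\sigma)\Sigma^{1/2}.$$
On $\mathcal E$, the matrix $B$ is invertible and $\|B^{-1}\|\le1/K$. It maps $\mathcal N(0,vI)$ to the law of a sum of $n$ noise vectors.

The agent restarts Algorithm 1 at times $0,H,2H,\dots$, which divides $[0,T+1]$ into *epochs*. Consider an epoch $[t_0,t_1]$, and let $H'=t_1-t_0\le H$ and $N=\lfloor H'/n\rfloor$. We index states, actions and noises from the start of the epoch. The guide's *score* is
$$\tilde J=\sum_{t<H'}\gamma^{t_0+t}r\big(y_t,\pi_{t_0+t}(y_t)\big)+V_{t_1}(y_{H'}),\qquad |\tilde J|\le M:=r_{\max}\sum_{t=t_0}^T\gamma^t.$$
It is a function of $y_0$ and the synthetic noises alone.

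> **Algorithm 2: Synthetic noise for one epoch**
>
> Set $y_0=\hat x_0$. Draw $u_0\sim\mathcal N(0,I)$ and $\tilde\xi_0,\dots,\tilde\xi_{n-2}\sim\mathcal N(0,\Sigma)$ independently. At each time $jn$, for $j=1,\dots,N$:
> 1. Compute $\hat X_j=u_0+B^{-1}P\sum_{t<jn}\hat\xi_t-\sum_{i<j}z_i$.
> 2. Draw two candidates from $\mathcal N(\theta\hat X_j,\theta I)$. Let $z_j$ be the candidate $z$ with the larger $\Psi^j(z,\hat X_j-z)$.
> 3. Draw $\tilde\xi_{jn-1},\dots,\tilde\xi_{(j+1)n-2}$ as $n$ i.i.d. $\mathcal N(0,\Sigma)$ vectors conditioned to have sum $Bz_j$.

The guide thus receives each block with a delay of $n-1$ steps, and every $\tilde\xi_t$ is available by time $t+1$.

The critic $\Psi^j$ is defined from the clean environment. Let $\mathcal H_j$ consist of $y_0$ and the synthetic noises drawn up to and including block $j$. Let $W_j(\mathcal H_j,u)$ be the expected score when the remaining blocks are generated by the ideal sampler from buffer $u$, each followed by step 3. Then $\Psi^j(z,u)$ is the average of $W_j(\mathcal H_j,u)$ over step 3, given $\mathcal H_{j-1}$ and $z_j=z$.

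For the analysis, define the true quantities
$$\Xi_j=B^{-1}\sum_{t=(j-1)n}^{jn-1}\xi_t,\qquad X_j=u_{j-1}+\Xi_j,\qquad u_j=X_j-z_j,\qquad e_j=\hat X_j-X_j.$$
The measurement errors nearly telescope, because
$$\hat\xi_t-\xi_t=(\hat x_{t+1}-x_{t+1})-(\hat x_t-x_t)-[b(\hat x_t,a_t)-b(x_t,a_t)]+\zeta_t.$$
Summing over $t<jn$ gives
$$\|Be_j\|\le2\varrho+H\ell\varrho+H\zeta\le3\bar\varrho,\qquad\text{and hence}\qquad\|e_j\|\le\eta.\tag{3}$$

**Lemma 4 (The guide keeps its value).** *In every testing environment, $\mathbb E\tilde J\ge\mathbb E\,V_{t_0}(y_0)-9NMe^{-\Lambda}$.*

*Proof.* Under the ideal sampler, the synthetic noises are i.i.d. $\mathcal N(0,\Sigma)$. Hence $\mathbb E\,W_0(\mathcal H_0,u_0)=\mathbb E\,V_{t_0}(y_0)$. At the other end, $W_N=\tilde J$, since $H'-1\le(N+1)n-2$.

For $j<N$, the buffer enters $W_j$ only through $u+\Xi$, and $\Xi$ has covariance $vI$ with $v\ge1$. Thus $W_j(\mathcal H_j,\cdot)$ is $M$-smooth. For $j=N$ it is constant in $u$. So every $\Psi^j(z,\cdot)$ is $M$-smooth.

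Condition on the entire past at the moment block $j-1$ has been drawn (for $j=1$, on the past after initialization). The block $\Xi_j$ is independent of this past. By (3), Lemma 3 applies, and gives
$$\mathbb E[W_j(\mathcal H_j,u_j)\mid\text{past}]\ge W_{j-1}(\mathcal H_{j-1},u_{j-1})-9Me^{-\Lambda}.$$
Take expectations and sum over $j$. ∎

**Lemma 5 (The guide stays close).** *For $t\le H'$, we have $\mathbb E\|y_t-x_t\|\le(144K\sqrt\kappa+4\bar\varrho)L^t$.*

*Proof.* For a random vector $Y\in\mathcal E$, let $|Y|_*=(\mathbb E\|BY\|^2)^{1/2}/(K\sqrt\kappa)$. This is a norm, and $|G|_*=1$. If $G^*$ is the Gaussian vector of the selected candidate, then
$$u_j=(1-\theta)(u_{j-1}+\Xi_j)-\theta e_j-\sqrt\theta\,G^*.$$
Here $1-\theta\le\frac12$, $(1-\theta)\sqrt v\le\frac12$ and $|e_j|_*\le0.01$. Also $|G^*|_*\le\sqrt2$, since $G^*$ is one of two standard Gaussian vectors. Thus $|u_j|_*\le\frac12|u_{j-1}|_*+2$, and $|u_j|_*\le4$ for all $j$.

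Let $Z_t=\sum_{i<t}(\tilde\xi_i-\xi_i)$ and $j=\lfloor t/n\rfloor$. Up to signs, $B^{-1}Z_t$ is the sum of four terms, the last three of which vanish if $n=1$.

- The completed blocks contribute $\sum_{i\le j}(z_i-\Xi_i)=u_0-u_j$, of norm at most 5.
- The initial synthetic noises contribute norm at most 1, since $(n-1)\sigma^2<K^2$.
- The true noises since time $jn$ contribute norm at most 1, for the same reason.
- If $j\ge1$, the unused part of synthetic block $j$ is a fraction of $z_j$ plus a centered Gaussian vector of norm at most 1. For $n\ge2$ we have $v\le2$, so $|z_j|_*=|u_{j-1}+\Xi_j-u_j|_*\le10$.

Therefore $\mathbb E\|Z_t\|\le18K\sqrt\kappa$.

Put $\Delta_t=y_t-x_t$. Omitting the action $a_t$ from the notation,
$$\Delta_{t+1}-Z_{t+1}=[g(y_t)-g(x_t+Z_t)]+[b(x_t+Z_t)-b(x_t)]-\zeta_t.$$
So $\|\Delta_{t+1}-Z_{t+1}\|\le L\|\Delta_t-Z_t\|+\ell\|Z_t\|+\zeta$, and by iteration
$$\mathbb E\|\Delta_t\|\le\varrho L^t+18K\sqrt\kappa+(18\ell K\sqrt\kappa+\zeta)\sum_{i<t}L^i.$$
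Assumption 3 forces $L\ge1-\ell$, and $(1-\ell)^{1/\ell}\ge\frac14$. Thus
$$L^i\le4L^t\qquad\text{for }0\le i\le t\le H.\tag{4}$$
Substituting (4) and $\ell H\le1$ proves the claim. ∎

Combining the two lemmas gives our main result.

**Theorem 2 (No compounding).** *Under Assumptions 1–3, the agent of Algorithms 1 and 2 satisfies*
$$\mathrm{gap}\le\epsilon c_0+C\sqrt\kappa\,\Lambda\,(\varrho+H\zeta)\,(c_0+c_H+c_{2H}+\cdots),$$
*where $C$ is an absolute constant.*

*Proof.* Fix an epoch and return to absolute time. The guide and the environment receive the same actions, and
$$\sum_{t=t_0}^{t_1-1}\gamma^tL_rL^{t-t_0}+c_{t_1}L^{t_1-t_0}=c_{t_0}.$$
Lemmas 4 and 5, together with $V_{t_0}(\hat x_{t_0})\ge V_{t_0}(x_{t_0})-\varrho c_{t_0}$, therefore give
$$\mathbb E\Big[\sum_{t=t_0}^{t_1-1}\gamma^tr(x_t,a_t)+V_{t_1}(x_{t_1})\Big]\ge\mathbb E\,V_{t_0}(x_{t_0})-(144K\sqrt\kappa+5\bar\varrho)c_{t_0}-9NMe^{-\Lambda}.$$

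It remains to bound the last term. By (4), $c_{t_0}\ge\frac14L_r\sum_{t=t_0}^{t_1-1}\gamma^t$, so
$$M\le4\lceil(T+1)/H\rceil\, r_{\max}c_{t_0}/L_r.$$
Also $N\le\min(H,T+1)\,\sigma^2/\bar\varrho^{\,2}$. Hence
$$NM\le\frac{8r_{\max}(T+1)\sigma^2}{L_r\bar\varrho^{\,2}}\,c_{t_0},\qquad\text{and so}\qquad 9NMe^{-\Lambda}\le72\bar\varrho\,c_{t_0}.$$
Each epoch thus loses at most $145K\sqrt\kappa\,c_{t_0}$. Sum over the epochs and use $\mathbb E\,V_0(x_0)\ge J^*-\epsilon c_0$. ∎

**Remark 1.** Lemma 1 pays $\varrho c_t$ at every step, whereas Theorem 2 pays once every $1/\ell$ steps. That interval is a fixed length of physical time, as the next corollary makes explicit.

**Corollary 1 (Uniformity in the control frequency).** *Let*
$$x_{t+1}=x_t+h\beta(x_t,a_t)+\xi_t,\qquad\xi_t\sim\mathcal N(0,h\Sigma_0),$$
*where $\beta(\cdot,a)$ is $L_\beta$-Lipschitz and $0<hL_\beta\le\frac12$. Let $\sigma_0^2$ be the smallest nonzero eigenvalue of $\Sigma_0$. Take duration $\tau=(T+1)h$, $\gamma=1$ and $\zeta=\epsilon=0$. Then*
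$$\frac{\mathrm{gap}}{T+1}\le CL_r(1+2L_\beta\tau)\,e^{L_\beta\tau}\sqrt\kappa\;\varrho\,\log\Big(e+\frac{r_{\max}\tau\sigma_0^2}{L_r\varrho^3}\Big).$$
*If the dynamics contract, with $L\le1-\alpha h$ for some $\alpha>0$, then $e^{L_\beta\tau}$ can be replaced by $1/(\alpha\tau)$.*

*Proof.* Take $\ell=hL_\beta$. There are at most $1+2L_\beta\tau$ epochs. With $L=1+\ell$ we have $c_t\le L_r(T+1)e^{L_\beta\tau}$. In the contracting case, $c_t\le L_r/(\alpha h)$. ∎

**Remark 2.** The bound does not depend on $h$, on the representation dimension, or on any regularity of the optimal policy. It does not deteriorate as the noise is scaled down. For contracting dynamics it grows only logarithmically with the duration.

## 6. Matching Lower Bounds

In this section $\phi$ is the identity, $\zeta=\epsilon=0$, $T\ge1$, and $e_i$ denotes a coordinate vector. Rewards are clipped outside their reachable range so that they are bounded.

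### 6.1 Are the assumptions on the dynamics needed?

**Theorem 3.** *Fix $L,L_r,\gamma,T,\varrho$ and $\alpha\in(0,1)$.*

*(a) There is an environment satisfying Assumption 1 in which every agent has $\mathrm{gap}\ge(1-\alpha)\varrho\Gamma_1$.*

*(b) There is one with additive noise in which every agent has $\mathrm{gap}\ge\varrho\Gamma_2$.*

*(c) For $L=1$, there is one satisfying Assumption 3 with $b=0$ and $\kappa=1$ in which every agent has $\mathrm{gap}\ge\varrho c_0$.*

*Proof.* (a) Let the actions be $1,\dots,k$, and let each $\xi_t$ be uniform on this set. On $\mathbb R^k$, put
$$x_0=\varrho e_{\xi_{-1}},\qquad\mathcal T(x,a,\xi)=(Lx^{(a)}+\varrho)e_\xi,\qquad r(x,a)=L_rx^{(a)}.$$
Always naming the nonzero coordinate earns $\varrho\Gamma_1$, and no trajectory earns more. The distractor shows $0$ whenever $\|x\|\le\varrho$. Until its first correct guess, the agent sees $0$, earns $0$, and guesses correctly with probability $1/k$ per step. Its expected return is at most $\varrho\Gamma_1(T+1)/k$. Take $k\ge(T+1)/\alpha$.

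(b) On $\mathbb R^{T+1}$, let $S$ map $e_j$ to $e_{j+1}$ for $0\le j<T$, and $e_T$ to $0$. Let the actions be $a\in[-\varrho,\varrho]$, and let $x_0$ and each $\xi_t$ be uniform on $\{\pm\varrho e_0\}$. Put
$$g(x,a)=LS(x-ae_0),\qquad r(x,a)=-L_r\|x-ae_0\|.$$
The choice $a=x^{(0)}$ earns $J^*=0$. The distractor sets coordinate $0$ to zero. Then $a_t$ is independent of $x_t^{(0)}$, so $\mathbb E|x_t^{(0)}-a_t|=\varrho$. For $j\le t$, coordinate $j$ of $x_t-a_te_0$ equals $L^j(x^{(0)}_{t-j}-a_{t-j})$. Jensen's inequality, applied to the absolute values of these coordinates, gives
$$\mathbb E\|x_t-a_te_0\|\ge\varrho\Big(\sum_{j\le t}L^{2j}\Big)^{1/2}.$$

(c) Let one coordinate be a Gaussian random walk. Let a second coordinate be constant in time and uniform on $\{\pm\varrho\}$. The reward is $L_ra$ times the second coordinate, with $a=\pm1$. The distractor sets that coordinate to zero, which reduces the expected return from $\varrho c_0$ to $0$. ∎

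Lemma 1 is therefore optimal within a factor 2, and Theorem 1 within a factor 8, for all $L$, $\gamma$ and $T$. When $L=1$ and $\ell\le1/(T+1)$, Theorem 2 is optimal within a factor $O(\sqrt\kappa\,\Lambda)$.

### 6.2 Can a memoryless policy do as well?

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $\mu>0$, and suppose that either*

*(a) $\mu<\varrho$, with $L$ arbitrary, or*

*(b) $\mu\sqrt T<\varrho$ and $L=1$.*

*Then there is an environment with deterministic transitions and $J^*=\mu(\Gamma_1-c_0)$ in which every memoryless agent has $\mathrm{gap}\ge(1-\alpha)J^*$. In case (b), the dynamics are $x_{t+1}=x_t+b(a_t)$ with $\|b(a)\|=\mu$.*

*Proof.* The task rewards repeating one action that is aligned with a random vector. The distractor will prevent the agent from settling on such an action.

*The environment.* Let $\mathcal A=\{\pm k^{-1/2}\}^k$ be the action set, and let $w$ be uniform on $\mathcal A$. The state is a pair $(x',m)\in\mathbb R^k\times\mathbb R^{\mathcal A}$. It starts at $(Aw,0)$, where $A$ is the least number with $AL^t\ge\mu\sum_{j<t}L^j$ for all $t\le T$. Each step multiplies $x'$ by $L$ and updates the register $m$ by
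$$m\mapsto(Lm^{(a)}+\mu)e_a\quad\text{in case (a)},\qquad m\mapsto m+\mu e_a\quad\text{in case (b)}.$$
The reward is $L_r\min\{m^{(a)},\langle a,x'\rangle\}$, and Assumption 1 holds. Playing $w$ throughout earns $\mu(\Gamma_1-c_0)$, and no trajectory earns more. Up to time $T$, all entries of $m$ lie in $\mathcal V=\{\mu\sum_{j<i}L^j:0\le i\le T\}$.

*A short list of actions.* Fix a memoryless agent and a number $\eta>0$. Start with $\mathcal C_{-1}=\emptyset$. A *display* at time $t$ is a vector $\hat m$ with entries in $\mathcal V$ and support in $\mathcal C_{t-1}$. Let $p_{t,\hat m}(\cdot\mid w)$ be the agent's action law on the observation $(AL^tw,\hat m)$, and let $\bar p_{t,\hat m}$ be its average over $w$. Form $\mathcal C_t$ by adding to $\mathcal C_{t-1}$ every action $a$ with $\bar p_{t,\hat m}(a)>\eta$ for some display. By induction, $|\mathcal C_T|$ and the number of displays are bounded in terms of $T$ and $\eta$ alone.

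*Nearby observations that avoid a repeat.* For each $(t,\hat m)$, split $\mathcal A\setminus\mathcal C_t$ into at most $1+1/\eta$ groups, each of $\bar p_{t,\hat m}$-mass at most $2\eta$. If $U$ is a union of at most $T$ groups, Markov's inequality shows that
$$\mathcal W_{t,\hat m,U}=\{w:p_{t,\hat m}(U\mid w)\le4T\eta\}$$
has probability at least $\frac12$. The number of these sets is bounded independently of $k$. By the bounded differences inequality (McDiarmid, 1989), with probability $1-o(1)$ as $k\to\infty$, the vector $w$ lies within Hamming distance $k^{2/3}$ of every one of them. This corresponds to Euclidean distance at most $2k^{-1/6}$.

*The distractor.* Call step $t$ *bad* if $a_t\notin\mathcal C_t$ and $m^{(a_t)}\ne0$. If no earlier step was bad, the entries of $m$ outside $\mathcal C_{t-1}$ are $0$ or $\mu$. They form a vector of norm at most $\mu$ in case (a), and at most $\mu\sqrt T$ in case (b).

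The distractor erases these entries, leaving a display $\hat m$. It takes $U$ to be the union of the groups that meet the support of $m$, and replaces $w$ by the nearest point of $\mathcal W_{t,\hat m,U}$. If the total change would exceed $\varrho$, it does nothing. For large $k$, on the event above, the budget suffices up to and including the first bad step.

*The return.* With probability at least $1-4T^2\eta-o(1)$, no step is bad. In that case every reward is at most $L_rAL^t\sum_{a\in\mathcal C_T}|\langle a,w\rangle|$, which has mean $O(k^{-1/2})$. The expected return is therefore at most $4T^2\eta J^*+o(1)$, uniformly over memoryless agents. Choose $\eta$ small and then $k$ large. ∎

**Remark 3.** Append a Gaussian random-walk coordinate to example (b), and apply the proof conditionally on its path. The distractor at time $t$ uses that path only up to time $t$. The example then falls under Corollary 1 with $\kappa=1$. Take $\mu=h=1/(T+1)$. Whenever $h<\varrho^2$, every memoryless agent loses almost all of an optimal return of about $L_r/2$ per step. The guided agent loses only $O(L_r\varrho\log(1/\varrho))$ per step.

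## 7. Discussions

**What becomes of the earlier bound?** In Theorem 3(b), the optimal policy is 1-Lipschitz and the reward is $L_r$-Lipschitz in the action. Read as a closed-loop statement, Theorem 2 of Lyu et al. (2024) would bound the loss by $\varrho L_r\sum_t\gamma^t$. The true loss is at least $\varrho\Gamma_2$, which is larger. Their bound describes replayed trajectories. Theorem 2 above recovers its qualitative message for deployment, with a different agent.

**Why can a static distractor be cheaper than a video?** Theorem 1 depends on the product $\varrho\delta$, where $\delta$ is the error in the measured noise. If $g(x,a)-x$ is $\ell$-Lipschitz and the distractor adds a constant offset to the representation, then $\delta=\ell\varrho$ is valid. For $\ell T\le1$ and $\zeta=\epsilon=0$, the loss per step is then $O(L_r\varrho)$ for every noise law.

**Can the critic be computed?** Given $\pi$ and $V$, the value $\Psi^j$ is the mean of a bounded score over clean simulated rollouts. If each evaluation has mean absolute error at most $\iota$, the bound in Lemma 3 worsens by at most $2\iota$. Lemma 5 holds for any selection rule. Monte Carlo evaluation therefore suffices, and no distracted data are needed.

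## 8. Conclusions and Limitations

We have determined the closed-loop price of representation distance up to constant factors for general dynamics and for additive noise. For diffusions, we have shown that it is nearly linear in $\varrho$ and independent of the control frequency. The same representation distance can be almost harmless or can cost almost the whole return, depending on how noise enters the dynamics and on whether the agent has memory.

The results have four main limitations:

1. The clean representation must be a Lipschitz Markov state, and the agent must know a model of it, up to the error $\zeta$. We do not bound the cost of learning the encoder or the model.
2. Theorem 2 requires Gaussian noise, and $\kappa$ is large when the nonzero eigenvalues of $\Sigma$ differ widely. We do not know whether Gaussianity, the factor $\sqrt\kappa$ or the logarithm is necessary.
3. The lower bounds are worst-case, and most use high-dimensional states. Theorem 4 does not cover policies that stack several past representations.
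4. The constants are not optimized, and we have run no experiments.
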